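# Timely Processing With Age-Aware Readers: Sharp Limits on the Gain Over Lazy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision process (DP) reads source updates from a shared memory and computes decision updates for a monitor. Computations are non-preemptive, with i.i.d. durations of finite variance. Ramani, Seskar and Yates analyzed readers that ignore timestamps and asked whether an age-aware reader can improve on their lazy sampling policy. We first extend their identity between the average ages at the input and output of the DP to an identity in distribution, valid for age-aware readers and without stationarity. We then determine the largest possible gain from age awareness. For any stationary memory age process of finite mean, the average age under lazy sampling is at most $(1+\sqrt5)/2$ times that of any reader, even one that knows all future source updates. For any number of Poisson sources with a bufferless exponential writer, and readers that see only published updates, the factor is $\sqrt2$. Both constants are the best possible. In the Poisson model we also give a policy that discards stale reads and strictly outperforms lazy sampling for all parameter values.

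## I. Introduction

An edge server that warns drivers of hazards must combine measurements from several sensors, and each warning is only as current as the oldest measurement behind it. In a publish-subscribe design, the sensors write to a shared memory on their own schedules. The server cannot ask for new measurements. Its only choice is when to begin the next computation.

The simplest server makes this choice with a timer. A more elaborate one examines timestamps, so that it can skip data it has already processed or wait for a lagging sensor. This requires more reads and more coordination, and a designer should know how much it can gain.

**Considered Problem:** We study this question for the Age of Information (AoI) metric [2] in the model of Ramani, Seskar and Yates [1]. Their main result [1, Theorem 3] assumes that the age in the memory is stationary and that each waiting time depends only on the preceding computation time. It states that the average age at the monitor exceeds that at the DP input by the mean computation time. They deduce that a threshold rule, the $\beta$-minimum lazy policy, is the best such policy. They leave open the analysis of readers that use the ages in the memory and of readers that discard stale data. We remove both assumptions from their theorem, bound sharply what such readers can gain, and construct readers that do gain.

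**Related Work:** Threshold waiting originates in the generate-at-will problem [3], [4]. For nonlinear age penalties in that problem, Sun and Cyr [5] average the penalty over an independent service time. This is the closest precursor of our distributional identity. Ages also add in distribution under renewal sampling that is independent of the input [6]. The correlation term that arises in the mean when updates arrive already aged is studied in [7].

With exogenous arrivals, Zou, Ozel and Subramaniam [8] evaluate fixed waiting times and find them most useful for heavy-tailed service. Bedewy, Sun and Shroff [9] show that serving the freshest update is within an additive gap of optimal for new-better-than-used service times. The closest multiplicative guarantees concern the scheduling of sources whose ages are tracked separately. Saurav [10] obtains competitive ratio $3$ for Poisson arrivals, and Saurav and Vaze [11] obtain a ratio that grows with the variability of the inter-generation times. With one source and no transmission cost, these problems are instances of ours. Our ratio $1.618\ldots$ is sharp and needs only stationarity and a finite mean age of the input.

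When a sample has a price rather than a random duration, optimal threshold rules appear in [12], [13]. Optimal preemption, which our model excludes, is treated in [14]. The maximum age of independent sources, without a shared writer, is studied in [15].

## II. System Overview

### A. Source updates and the memory

Let $U(t)$ be the oldest of the sources' current timestamps in the memory at time $t$. The *max-age* is $\hat x(t)=t-U(t)$. In general we assume only that $U$ is nondecreasing and right-continuous, that $U(t)\le t$, and that $E[\hat x(0)]<\infty$. Let $\mathcal X$ be the $\sigma$-field of the entire history, past and future, of the sources and the memory. The memory is *stationary* if $\hat x$ is a stationary process, and we then write $\bar x=E[\hat x(t)]$.

A *Poisson memory* is the following system in steady state. Sources $j=1,\dots,n$ submit fresh updates as independent Poisson processes of rates $\lambda_j>0$. A single writer has i.i.d. exponential$(\mu)$ write times and drops any update that finds it busy. We set $\lambda=\sum_j\lambda_j$ and $\rho=\lambda/\mu$. The model of [1] is the case $n=2$.

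### B. Decision updates and reading policies

The DP takes samples at finite times $0=\tau_0<\tau_1<\cdots$. Sample $i$ has timestamp $U(\tau_i)$, and its decision update reaches the monitor at time $\tau_i+T_i$. There is no preemption, so
$$Y_i=\tau_{i+1}-\tau_i\ge T_i .$$
The $T_i$ are i.i.d. copies of a random variable $T>0$ with mean $m$ and finite second moment. The DP may use a private random seed $\xi$. The sequence $(T_i)$, the seed and $\mathcal X$ are mutually independent. As in [1], reads take no time. A read that starts no computation is not counted as a sample.

Let $V(t)=U(\tau_i)$ on $[\tau_i,\tau_{i+1})$, and let $V(t)=U(0)$ for $t<0$. The age at the DP input is $\hat y(t)=t-V(t)$. The age $\hat z(t)$ at the monitor is $t$ minus the last delivered timestamp, which is initially $U(0)$. The average ages are
$$\bar y=\limsup_{H\to\infty}\frac1H\,E\int_0^H\hat y(t)\,dt,\qquad \bar z=\limsup_{H\to\infty}\frac1H\,E\int_0^H\hat z(t)\,dt .$$

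We consider three classes of policies, each containing the next.

- A policy is *clairvoyant* if each $\tau_i$ is measurable with respect to $\mathcal G_i=\sigma(\mathcal X,\xi,T_0,\dots,T_{i-1})$. It may know all future source updates, but it does not know the duration of a computation that it has not started.
- A policy is *causal* if each $\tau_i$ is a stopping time of $\mathcal F_t\vee\sigma(\xi,T_0,\dots,T_{i-1})$. Here $\mathcal F_t$ records the times, sources and timestamps of all publications up to $t$. Writes in progress are not visible. We write $\mathcal H_i$ for the $\sigma$-field at this stopping time.
- A policy is *oblivious* if each $\tau_i$ is a function of $\xi,T_0,\dots,T_{i-1}$.

### C. Lazy sampling

For $a\ge0$ define
$$N(a)=\sqrt{E[((T-a)^+)^2]},$$
and let $\beta>0$ be the unique solution of $N(\beta)=\beta$. Every square-integrable $Y\ge T$ satisfies
$$E[Y^2]-2\beta E[Y]=E[(Y-\beta)^2]-\beta^2\ge0,$$
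with equality for $Y=\max(T,\beta)$. Hence the minimum of $E[Y^2]/(2E[Y])$ is $\beta$, as is known from [3], [4].

By *lazy sampling* we mean the oblivious policy $Y_i=\max(T_i,\beta)$. For a stationary memory, [1, Eq. (17)] gives its average age as $\bar x+E[Y^2]/(2E[Y])+m$. Thus
$$\bar z_{\rm lazy}=\bar x+D,\qquad D=\beta+m. \tag{1}$$
The quantity $D$ is the optimal age when fresh data is always available.

### D. Paper Overview and Contributions

Section III bounds the time a causal reader must wait for a Poisson memory to be refreshed (Theorem 1). Section IV contains the main results:

1. The distributional identity between input and output ages, for all clairvoyant policies (Theorem 2).
2. The sharp factor $(1+\sqrt5)/2$, for stationary memories and clairvoyant policies (Theorem 3).
3. The sharp bound $\bar z\ge\sqrt{\bar x^2+D^2}$, and hence the factor $\sqrt2$, for Poisson memories and causal policies (Theorem 4).
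4. A discarding policy that is at least as good as lazy sampling for every stationary memory, and strictly better for every Poisson memory (Theorem 5).

Section V gives examples. The proofs are in the Appendix.

## III. Age and Refresh Times in the Memory

Define the *refresh time*
$$\Gamma(s)=\inf\{t:U(t)>s\}.$$
This is the first time at which every source has published an update generated after $s$. After sample $i$, the time needed for the memory timestamp to advance by more than $u\ge0$ is
$$C_i(u)=\Gamma(U(\tau_i)+u)-\tau_i\ge0 .$$

**Theorem 1.** *Consider a Poisson memory, and let $X_1,\dots,X_n$ be independent exponential random variables with rates $\lambda_1,\dots,\lambda_n$.*

*(a) The average max-age is*
$$\bar x=(1+\rho)\,E\Big[\max_jX_j\Big]+\frac{\rho}{\mu(1+\rho)} . \tag{2}$$

*(b) For every causal policy, every $i$ and every $u\ge0$,*
$$E[C_i(u)\mid\mathcal H_i]\le u+\bar x. \tag{3}$$

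Part (a) is a coupon-collector calculation. For $n=2$ we have $E[\max_jX_j]=1/\lambda_1+1/\lambda_2-1/\lambda$, and (2) reduces to [1, Theorem 2(b)].

Part (b) is the property that limits an age-aware reader. Such a reader would like to compute just before a long quiet period, so that little new data is kept waiting. By (3), it cannot select an unusually quiet period.

## IV. Age of Decision Updates Under Age-Aware Reading

### A. Age Distribution at the Monitor

The proof of [1, Theorem 3] uses the fact that every sample has mean age $\bar x$. This fails once the sampling times depend on the memory. The conclusion nevertheless holds, and in a stronger form.

**Theorem 2.** *Consider any memory, stationary or not, and any clairvoyant policy. Let $T$ be a computation time independent of the whole system. For every $t\ge0$, conditionally on $\mathcal X$,*
$$\hat z(t)\overset{d}{=}\hat y(t-T)+T. \tag{4}$$
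*In particular,*
$$\bar z=\bar y+m. \tag{5}$$

So the laws of the input ages determine every moment and tail probability of the age at the monitor. By (5), it suffices to study $\bar y$ in what follows.

### B. Average Age at the Monitor: General Memories

Let $A(t)$ be the time since the last sample. On every sample path,
$$\hat y(t)\ge\max(A(t),\hat x(t)). \tag{6}$$
Using the two terms separately gives $\bar z\ge\max(\beta,\bar x)+m$, which puts lazy sampling within a factor $2$ of optimal. The exact factor is the golden ratio $\varphi=(1+\sqrt5)/2$.

**Theorem 3.**

*(a) For every stationary memory and every clairvoyant policy,*
$$\bar z_{\rm lazy}\le\varphi\,\bar z. \tag{7}$$

*(b) No smaller constant is valid, even for causal policies, one periodic source and log-normal computation times.*

The difficulty in (a) is that the reader can correlate its samples with the memory. It may try to place its long computations where $\hat x$ is large anyway. To control this, the proof charges each sample for the low-age period that precedes it. The charge is recovered from the computation that the sample starts, whose duration is still unknown when the sample is taken. The expected charge falling on any one instant is then bounded, whatever the memory does.

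### C. Average Age at the Monitor: Poisson Memories

Under lazy sampling, the memory contribution $\bar x$ and the computation contribution $D$ add. For a Poisson memory, the best a causal reader can do is to make them add in squares.

The matching policy is the *triggered policy* with parameter $\theta\ge0$:
$$\tau_{i+1}=\Gamma\big(\tau_i+\max(T_i,\theta)\big). \tag{8}$$
It waits for a timer and then for a new update from every source.

**Theorem 4.**

*(a) For every Poisson memory, every causal policy with $\bar y<\infty$ satisfies*
$$\bar y^2\ge\bar x^2+N(\bar y)^2. \tag{9}$$
*Consequently, every causal policy satisfies*
$$\bar z\ \ge\ \sqrt{\bar x^2+D^2}\ \ge\ \bar z_{\rm lazy}/\sqrt2 . \tag{10}$$

*(b) For every $n\ge1$ and all $x,d>0$, there is a sequence of $n$-source Poisson memories and log-normal computation times along which $\bar x\to x$ and $D\to d$, and a triggered policy has $\bar z\to\sqrt{x^2+d^2}$.*

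Taking $x=d$ shows that $\sqrt2$ is the best constant for each $n$, including the two-source model of [1]. In that model, the supremum of the saving from age awareness is therefore $1-1/\sqrt2\approx29.3\%$. Over all stationary memories it is $1-1/\varphi\approx38.2\%$.

In the limit used for (b), one source is much slower than the others, and rare long computations act as a price per sample. Policy (8) then becomes the threshold rule of [12].

### D. Discarding Stale Reads

The preceding sharpness results concern limiting parameters. We now construct a policy that improves on lazy sampling for all parameters of a Poisson memory.

Let $M_1,M_2,\dots$ be i.i.d. copies of $\max(T,\beta)$. Let $R$ be the first of their partial sums that is at least $\beta/2+T'$, where $T'$ is an independent copy of $T$. This takes at most $\lceil T'/\beta+1/2\rceil$ terms, so $E[R^2]<\infty$. Set
$$g=2E[R^2]/\beta .$$

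The *discarding policy* runs a clock with ticks $\sigma_0=0$ and $\sigma_{k+1}=\sigma_k+\max(\tilde T_k,\beta)$. If a computation starts at $\sigma_k$, then $\tilde T_k$ is its duration. Otherwise $\tilde T_k$ is a privately simulated copy of $T$. The DP samples at time $0$. At each later tick at which it is free, it reads the memory and acts as follows.

1. If $U(\sigma_k)$ is newer than its last sample, it starts a computation.
2. Otherwise it discards the read and reads once more at $\sigma_k+\beta/2$. It starts an *extra* computation at that time if
$$\hat x(\sigma_k)\ge g\quad\text{and}\quad U(\sigma_k+\beta/2)\ge\sigma_k .$$
If not, it waits for the next tick.

This policy is causal and makes at most two reads per tick.

**Theorem 5.** *For every stationary memory, the discarding policy has $\bar z\le\bar z_{\rm lazy}$. For every Poisson memory, the inequality is strict.*

*Remark 1:* The threshold $g$ is conservative, and the gain in Theorem 5 may be small. The theorem shows that lazy sampling is never optimal among causal policies in the model of [1], even if the read rate must be finite.

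## V. Numerical Evaluation

The values in this section come from the formulas above and not from simulation.

First take $n=2$, $\rho_1=\rho_2=1/2$ with $\rho_j=\lambda_j/\mu$, and $T\sim\exp(1)$, as in [1]. Then $N(a)^2=2e^{-a}$, $\beta\approx0.901$ and $\bar x=6.5/\mu$. At $\mu=6.5$, lazy sampling has average age $2.901$. By (5) and (9), no causal policy achieves less than $2.253$.

Next take one Poisson source of rate $1$ with negligible write times. Let $T=\ell$ with probability $1/\ell^2$, and let $T$ be negligible otherwise. Then $m=1/\ell$ and $N(a)=(1-a/\ell)^+$. By (17) in the Appendix, the triggered policy has
$$\bar z=1+\frac{E[M^2]}{2(E[M]+1)}+m,\qquad M=\max(T,\theta).$$
This is minimized when $(1+\theta)^2=1+N(\theta)^2$.

| $\ell$ | Lazy sampling | Triggered policy | Lower bound from (5), (9) | Lazy / triggered |
|---|---|---|---|---|
| 3 | 2.083 | 1.670 | 1.504 | 1.247 |
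| 10 | 2.009 | 1.487 | 1.424 | 1.351 |
| 100 | 2.000 | 1.421 | 1.414 | 1.407 |

As the computation time becomes more variable, the triggered policy approaches the lower bound and the ratio approaches $\sqrt2$.

## VI. Conclusion

With non-preemptive i.i.d. computations, the monitor lags the DP input by one independent computation time in distribution, even if the reader uses timestamps. Ignoring timestamps costs a worst-case factor of exactly $(1+\sqrt5)/2$ over stationary memories. For Poisson memories and causal readers the worst-case factor is exactly $\sqrt2$, and some improvement is always possible.

We have not identified the exactly optimal causal policy for fixed source rates and a fixed computation time distribution. The best constant for a Poisson memory whose reader can also see writes in progress is not determined here either. By Theorems 3 and 4, it lies between $\sqrt2$ and $\varphi$.

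## Appendix

For $b>0$, let $N_b(a)$ be defined as $N(a)$ with $\min(T,b)$ in place of $T$. Then $N_b(a)\uparrow N(a)$ as $b\to\infty$. Since $\tau_i\ge T_0+\dots+T_{i-1}$, the expected number of samples in any bounded interval is finite.

### A. Proof of Theorem 1

After each publication, the writer idles for a time $I\sim\exp(\lambda)$. It then accepts an update from source $J$, where $P(J=j)=\lambda_j/\lambda$, and writes it for a time $S\sim\exp(\mu)$. The triples $(I,J,S)$ are i.i.d. and have independent components.

**Part (a).** The interval from $s$ to $\Gamma(s)$ consists of any residual write at $s$, followed by $K$ idle periods and $K$ writes. Here $K$ is the number of accepted updates needed to see every source.

On a clock that runs only while the writer is idle, the sources are independent Poisson processes. The $K$ idle periods therefore have total length distributed as $\max_jX_j$. Since $K$ depends only on the source labels, $E[K]=\lambda E[\max_jX_j]$. Hence
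$$E[\Gamma(s)-s]=(1+\rho)E\Big[\max_jX_j\Big]+\frac{P(\text{writer busy at }s)}{\mu}. \tag{11}$$
This holds for any initial state of the writer.

In steady state the busy probability is $\rho/(1+\rho)$, and
$$P(\hat x(t)\ge u)=P(\Gamma(t-u)>t)=P(\Gamma(0)>u).$$
Integrating over $u$ gives $\bar x=E[\Gamma(0)]$, which is (2).

**Part (b).** Condition on $\mathcal H_i$. Let $p\le\tau_i$ be the last publication time, and put $h=\tau_i-p$. The publications form a marked renewal process. By its strong Markov property, the first triple after $p$ has the law of $(I,J,S)$ conditioned on $I+S>h$, and later triples are i.i.d. with the original law. Denote this first triple by $(I^*,J^*,S^*)$, and let $L^*=I^*+S^*$.

We couple it with an unconditioned triple $(I',J^*,S')$, of length $L'=I'+S'$, so that
$$L'\le L^*\le L'+h,\qquad I'\le I^*. \tag{12}$$
The conditioning makes $L^*$ stochastically larger than $L'$. By memorylessness, the law of $L^*-h$ is a mixture of the laws of $I+S$ and $S$, so $L^*-h$ is stochastically smaller than $L'$. The quantile coupling gives both inequalities for the lengths.

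Given that the length equals $l$, the idle time in either triple has density proportional to $e^{(\mu-\lambda)w}$ on $0\le w\le l$. This is a fixed weight restricted to a growing interval, so the law is stochastically increasing in $l$ (a simple case of [16]). A second quantile coupling gives $I'\le I^*$.

Now build a comparison system that starts idle at $p$, uses the primed triple, and then uses the same later triples as the real system. By (12), each real update has a timestamp at least as large as that of its counterpart, and is published at most $h$ later. Thus $\Gamma(s)\le\Gamma'(s)+h$ for $s\ge p$, where $\Gamma'$ is the refresh time of the comparison system. Since $U(\tau_i)\le p$,
$$C_i(u)\le\Gamma(p+u)-p-h\le\Gamma'(p+u)-p .$$
The comparison writer is busy at $p+u$ with probability
$$\frac{\rho}{1+\rho}\big(1-e^{-(\lambda+\mu)u}\big)\le\frac{\rho}{1+\rho}.$$
By (11) and (2), $\Gamma'(p+u)-p$ has conditional mean at most $u+\bar x$. ∎

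### B. Proof of Theorem 2

Let $Z(t)=t-\hat z(t)$ be the timestamp at the monitor. Claim (4) says that $Z(t)$ and $V(t-T)$ have the same law given $\mathcal X$. Both are at least $U(0)$, so it suffices to compare their probabilities of exceeding a level $s\ge U(0)$.

For $i\ge1$, let $\Omega_i=\{U(\tau_{i-1})\le s<U(\tau_i)\}$. These events are disjoint, and $\Omega_i\in\mathcal G_i$. Samples are delivered in order, so
$$\{Z(t)>s\}=\bigcup_{i\ge1}\Omega_i\cap\{\tau_i+T_i\le t\},$$
$$\{V(t-T)>s\}=\bigcup_{i\ge1}\Omega_i\cap\{\tau_i+T\le t\}.$$
The variables $T_i$ and $T$ have the same law, and each is independent of $\mathcal G_i$. The conditional probabilities given $\mathcal X$ therefore agree term by term. This proves (4).

Let $F(H)=E\int_0^H\hat y(t)\,dt$, which is nondecreasing. Integrating (4) gives
$$E\int_0^H\hat z(t)\,dt=mH+E\big[F((H-T)^+)\big]+O(1).$$
The last term comes from negative arguments of $\hat y$, and its absolute value is at most $mE[\hat x(0)]+E[T^2]/2$. For $H>b$,
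$$P(T\le b)\,F(H-b)\le E\big[F((H-T)^+)\big]\le F(H).$$
Divide by $H$, let $H\to\infty$, and then let $b\to\infty$. This gives (5). ∎

### C. Proof of Theorem 3

Fix $a>0$ with $N(a)>0$, and define
$$G(u)=2\int_0^u(a-w)^+dw=a^2-((a-u)^+)^2 .$$
This function is concave and nondecreasing, and $G(u)\le2au$.

Set $Q(t)=\min(Y_{i-1},a)$ if $\tau_i+a\le t<\tau_i+T_i$ for some $i\ge1$, and set $Q(t)=0$ otherwise. Computations do not overlap, so there is at most one such $i$. Define the weight
$$v(t)=G(Q(t))/N(a)^2 .$$

**Lemma 1.** *Under every clairvoyant policy:*

*(i) $0\le v(t)\le a^2/N(a)^2$, and $v(t)=0$ whenever $A(t)<a$;*

*(ii) $E[v(t)\mid\mathcal X]\le G(m)/N(a)^2$;*

*(iii)* $\displaystyle\liminf_{H\to\infty}\frac1H\,E\int_0^H\big[v(t)(A(t)-a)-(a-A(t))^+\big]dt\ge0.$

*Proof.* Part (i) follows from the definition.

For (ii), note that $Y_{i-1}$ and $\tau_i$ are $\mathcal G_i$-measurable. In each term of the sum over $i$ we may therefore replace $T_i$ by one common independent copy $T$:
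$$E[Q(t)\mid\mathcal X]=E\Big[\sum_{i\ge1}\min(Y_{i-1},a)\,\mathbf 1\{t-T<\tau_i\le t-a\}\Bigm|\mathcal X\Big].$$
The intervals $(\tau_i-\min(Y_{i-1},a),\tau_i]$ are disjoint. Those counted in the sum lie in $(t-T-a,\,t-a]$, so the sum is at most $T$. Hence $E[Q(t)\mid\mathcal X]\le m$, and Jensen's inequality gives (ii).

For (iii), fix $b>0$, take $H>b$, and put
$$\Sigma=\sum_{i\ge1:\ \tau_i\le H-b}G(Y_{i-1})\le2aH .$$
The process $v(A-a)$ is nonnegative. Each sample counted in $\Sigma$ contributes at least
$$\frac{G(Y_{i-1})}{2N(a)^2}\,\big((\min(T_i,b)-a)^+\big)^2$$
to its integral over $[0,H]$. Since $T_i$ is independent of $\mathcal G_i$,
$$E\int_0^Hv(A-a)\,dt\ge\frac{N_b(a)^2}{2N(a)^2}E[\Sigma].$$

On the other hand,
$$\int_0^H(a-A)^+dt\le\frac\Sigma2+\frac{a^2}2+ab .$$
The three terms cover the sampling intervals completed by time $H-b$, the interval then in progress, and the last $b$ units of time. The lower limit in (iii) is thus at least $-a\,(1-N_b(a)^2/N(a)^2)$. Let $b\to\infty$. ∎

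**Lemma 2.** *For $a=\max(\beta,\varphi\beta-m)$, we have $N(a)\ge a/\varphi$ and $N(a)^2\ge G(m)$.*

*Proof.* Rescale time so that $\beta=1$. If $a=1$, then $N(a)=1$ and $G\le1$, so both claims hold.

Otherwise $a=1+\delta$, where $\delta=1/\varphi-m\in(0,1/\varphi)$. Since $N(1)=1$, the Cauchy–Schwarz inequality gives
$$N(a)\ge E[(T-1)^+(T-a)^+]\ge E[(T-1)^+(T-1-\delta)]\ge1-\delta m .$$
The first claim follows because $1-\delta m\ge1-m/\varphi=a/\varphi$.

As $m<a$, we have $G(m)=2am-m^2$. Using $2+4/\varphi=2\sqrt5$,
$$\begin{aligned}
N(a)^2-G(m)&\ge1-2\delta m-2(1+\delta)m+m^2\\
&=1-(2+4/\varphi)m+5m^2\\
&=(1-\sqrt5\,m)^2\ge0 .
\end{aligned}$$
This is the second claim. ∎

**Part (a).** Choose $a$ as in Lemma 2. By the two lemmas,
$$0\le v(t)\le\varphi^2,\qquad E[v(t)\mid\mathcal X]\le1. \tag{13}$$
We claim that, at every time $t\ge0$,
$$\varphi^2(\hat y-a)-\varphi(\hat x-a)\ \ge\ v(A-a)-(a-A)^++(1-v)(\hat x-a)^+. \tag{14}$$
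There are two cases, and both use (6) and $\varphi^2-\varphi=1$.

- If $\hat y<a$, then $A<a$, $\hat x<a$ and $v=0$. The right side is $A-a$, while the left side is at least $\hat y-a\ge A-a$.
- If $\hat y\ge a$, then $\varphi^2(\hat y-a)\ge v(A-a)+(\varphi^2-v)(\hat x-a)^+$. Since $\varphi(\hat x-a)\le\varphi(\hat x-a)^+$, inequality (14) follows.

Because $\hat x(t)$ is $\mathcal X$-measurable, (13) shows that the last term of (14) has nonnegative expectation. Averaging (14) over time and applying Lemma 1(iii) gives
$$\varphi^2\bar y-\varphi\bar x\ge a\ge\varphi\beta-m .$$
By (5) and $\varphi^2-1=\varphi$, this says that $\varphi^2\bar z\ge\varphi(\bar x+\beta+m)$, which is (7).

**Part (b).** For $d>0$ and $k\ge2$, let $T$ be log-normal with mean $d/k$ and second moment $d^2$. From $T^2-2aT\le((T-a)^+)^2\le T^2$ at $a=\beta$, we get $d^2-2\beta m\le\beta^2\le d^2$. Hence, as $k\to\infty$,
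$$m\to0,\qquad E[T^2]=d^2,\qquad D\to d. \tag{15}$$

Let one source publish a fresh update once per unit time, with a uniformly distributed phase. This memory is stationary with $\bar x=1/2$, so $\bar z_{\rm lazy}\to1/2+d$.

Consider the causal policy that samples at the first publication at or after the end of each computation. For $i\ge1$, its samples have age zero and $Y_i=\lceil T_i\rceil$. By the renewal reward theorem and (5),
$$\bar z=\frac{E[\lceil T\rceil^2]}{2E[\lceil T\rceil]}+m\le\frac{E[(T+1)^2]}2+m\longrightarrow\frac{1+d^2}2 .$$
The lower limit of $\bar z_{\rm lazy}/\bar z$ is thus at least $(1+2d)/(1+d^2)$. At $d=1/\varphi$ this equals $\varphi$. ∎

### D. Proof of Theorem 4

**Part (a).** Fix $b>0$, and let $\Delta\ge\bar x$ be the unique solution of $\Delta^2=\bar x^2+N_b(\Delta)^2$. Put
$$r_i=(\min(T_i,b)-\Delta)^+,\qquad \theta_i=\Delta-\bar x+r_i\ge0 .$$
For each $i$ with $\tau_i\le H$, let $\tilde Y_i=\min(\tau_{i+1},H+b)-\tau_i$. Then $\tilde Y_i\ge\min(T_i,b)$, and so $r_i\tilde Y_i\ge r_i(r_i+\Delta)$.

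On the $i$th sampling interval, $\hat y(t)-\hat x(t)=U(t)-U(\tau_i)$. Integrating over the levels of this function gives
$$\begin{aligned}
\int_{\tau_i}^{\tau_i+\tilde Y_i}(\hat y-\hat x)\,dt&=\int_0^\infty(\tilde Y_i-C_i(u))^+du\\
&\ge\theta_i\tilde Y_i-\int_0^{\theta_i}C_i(u)\,du\\
&\ge(\Delta-\bar x)\tilde Y_i+\Big[r_i(r_i+\Delta)-\int_0^{\theta_i}C_i(u)\,du\Big].
\end{aligned} \tag{16}$$

The duration $T_i$ is independent of $\mathcal G_i$, which contains $\mathcal H_i$ and determines $C_i(\cdot)$. By (3), the last integral has conditional mean, given $\mathcal H_i$ and $T_i$, at most
$$\frac{\theta_i^2}2+\bar x\theta_i=\frac{(r_i+\Delta)^2-\bar x^2}{2}.$$
Given $\mathcal H_i$, the bracket in (16) therefore has conditional mean at least
$$\tfrac12\big(E[r_i^2]-\Delta^2+\bar x^2\big)=0 .$$

Sum (16) over those $i$ with $\tau_i\le H$, an event in $\mathcal H_i$. The lengths $\tilde Y_i$ add up to at least $H$, and $\hat y\ge\hat x$. Hence
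$$E\int_0^{H+b}(\hat y-\hat x)\,dt\ge(\Delta-\bar x)H .$$
It follows that $\bar y\ge\Delta$. Since $N_b$ is nonincreasing, $\bar y^2\ge\bar x^2+N_b(\bar y)^2$. Letting $b\to\infty$ proves (9).

For (10) we may assume $\bar y<\infty$. By (9), $\bar y\ge N(\bar y)$, so $\bar y\ge\beta$. The derivative of $N(a)^2$ is $-2E[(T-a)^+]\ge-2m$. Thus
$$\bar y^2\ge\bar x^2+\beta^2-2m(\bar y-\beta).$$
This rearranges to $(\bar y+m)^2\ge\bar x^2+(\beta+m)^2$, which is the first inequality in (10). The second is $2(\bar x^2+D^2)\ge(\bar x+D)^2$.

**Part (b).** Under (8), each $\tau_i$ with $i\ge1$ is a publication time, at which the writer starts afresh. The pair $(Y_i,\hat x(\tau_{i+1}))$ depends only on $T_i$ and on updates accepted after $\tau_i$. These pairs are therefore i.i.d. for $i\ge1$, and $Y_i$ is independent of the history up to $\tau_i$. The area under $\hat y$ on the $i$th interval is $\hat x(\tau_i)Y_i+Y_i^2/2$. The renewal reward theorem and (5) give
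$$\bar z=E[\hat x(\tau_2)]+\frac{E[Y_1^2]}{2E[Y_1]}+m. \tag{17}$$

Use the log-normal sequence in (15). Set $\lambda_1=1/x$, $\lambda_j=k$ for $j\ge2$, and $\mu=k^2$. Then $\rho\to0$, and (2) gives $\bar x\to x$. As in Appendix A,
$$Y_1=M+\max_jX_j+B,\qquad M=\max(T_1,\theta).$$
Here the $X_j$ are the first arrival times on the idle clock started at $\tau_1+M$, and they are independent of $M$. The term $B$ is the total writing time between $\tau_1+M$ and $\tau_2$.

The time $B$ consists of $K$ writes and at most one residual write. Also $E[K^2]\le\lambda^2E[(\max_jX_j)^2]=O(k^2)$. Hence $E[B^2]\le2E[(K+1)^2]/\mu^2\to0$. Since $0\le\max_jX_j-X_1\le\sum_{j\ge2}X_j$, we conclude that $Y_1-M-X_1\to0$ in $L^2$.

To bound the sample age, let $X_j'$ be the idle-clock time from the last source-$j$ arrival before $X_1$ until $X_1$, measured from the start of that clock if there is no such arrival. For $j\ge2$ its mean is at most $1/k$. Distinguishing whether or not source $1$ is the last to appear, we obtain
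$$\hat x(\tau_2)\le B+\sum_{j\ge2}(X_j+X_j').$$
Thus $E[\hat x(\tau_2)]\to0$.

Finally, (15) gives $E[M]\to\theta$ and $E[M^2]=d^2+\theta^2-E[\min(T,\theta)^2]\to d^2+\theta^2$. Substituting in (17),
$$\bar z\longrightarrow\frac{(\theta+x)^2+x^2+d^2}{2(\theta+x)} .$$
For $\theta=\sqrt{x^2+d^2}-x$, the limit is $\sqrt{x^2+d^2}$. ∎

*Remark 2:* Part (b) does not require continuous observation. If the reader polls at the points of a Poisson process of rate $k$, it notices each trigger after an independent exponential$(k)$ delay $\epsilon_i$. The monitor is then at least as fresh as in the construction above with $\epsilon_i$ added to both the computation time and the timer. The limit is unchanged.

### E. Proof of Theorem 5

Each clock increment and each extra computation uses a previously unused copy of $T$. Given $\mathcal X$, these copies are i.i.d. In particular, the clock is a renewal process independent of the memory. So the process defined by $V^\circ(t)=U(\sigma_k)$ on $[\sigma_k,\sigma_{k+1})$ has the law of the input timestamp under lazy sampling. We compare $V$ with $V^\circ$.

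If an extra computation starts at $\sigma_k+\beta/2$, we say that an *excursion* begins at $\sigma_k$. It ends at the first tick at or after the completion of that computation. The decision to begin an excursion uses neither $\tilde T_k$ nor any later draw. Given that decision, $\mathcal X$ and the earlier draws, the length of the excursion has the law of $R$.

At every tick at which the DP is free, it either samples or already holds the current timestamp. Hence $V=V^\circ$ outside excursions. Within an excursion of length $R$:

- on $[\sigma_k,\sigma_k+\beta/2)$, we have $V=V^\circ$;
- on $[\sigma_k+\beta/2,\sigma_k+\beta)$, we have $V\ge\sigma_k$ and $V^\circ=U(\sigma_k)\le\sigma_k-g$;
- on $[\sigma_k+\beta,\sigma_k+R)$, we have $V^\circ(t)-V(t)\le t-\sigma_k$.

An excursion that begins by time $H-\beta$ therefore contributes at least $(g\beta-R^2)/2$ to $\int_0^H(V-V^\circ)\,dt$. One that begins later contributes a nonnegative amount. Let $\nu(H)$ be the number of excursions begun by time $H$. By the choice of $g$,
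$$E\int_0^H(V-V^\circ)\,dt\ge\tfrac12E[R^2]\,E[\nu(H-\beta)]\ge0. \tag{18}$$
Together with (5), this proves $\bar z\le\bar z_{\rm lazy}$.

For a Poisson memory, it remains to show that $E[\nu(H)]$ grows at least linearly. Choose $b$ with $P(\max(T,\beta)\le b)>0$. Let $\mathcal E_t$ be the event that the writer is idle throughout $[t-b-g,t]$ and that $U(t+\beta/2)\ge t$. Its probability is positive and does not depend on $t$.

Call a tick $k\ge1$ *favorable* if $\sigma_k-\sigma_{k-1}\le b$ and $\mathcal E_{\sigma_k}$ occurs. The clock is independent of the memory, so by the renewal reward theorem the expected number of favorable ticks in $[0,H]$ is $cH+o(H)$ for some $c>0$.

Suppose that tick $k$ is favorable and that the DP is free at ticks $k-1$ and $k$. Then $V(\sigma_{k-1})=U(\sigma_{k-1})=U(\sigma_k)$, so the read at $\sigma_k$ is discarded. Both conditions for an extra computation hold, and an excursion begins.

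The DP can be busy at a tick only because of an extra computation. One of duration $T$ covers at most $T/\beta+1$ ticks, and each covered tick excludes at most two favorable ticks from the preceding argument. Therefore
$$cH+o(H)\le(3+2m/\beta)\,E[\nu(H)].$$
Substituting in (18) and using (5) gives $\bar z<\bar z_{\rm lazy}$. ∎
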